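# A short convergence proof for a compact neural network that trains support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, He and Hu showed that their analog network for support vector machine (SVM) training converges from every initial state to an equilibrium whose output solves the dual SVM problem, provided that the Hessian is positive semidefinite and the scaling factors are positive. This letter gives a short, self-contained proof under the same assumptions. It rests on one Lyapunov function that is comparable to the squared distance from an equilibrium and decreases at a rate proportional to at least the squared speed of the state. No invariance principle is needed, and the internal states require no separate treatment. Combined with a classical error bound, the same estimate shows that every trajectory converges exponentially.

**Keywords:** Neural network; Support vector machine; Quadratic programming; Lyapunov function

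## 1. Introduction

Analog circuits have been used to solve optimization problems since the work of Tank and Hopfield [1]. SVM training is a convex quadratic program [2], and several recurrent networks have been designed for it [3,4]. Its Hessian is often singular, so a useful network must cope with multiple solutions. Yang, He and Hu [5] obtained a compact network of this kind by inserting scaling factors into a model of Gao and Liao [6]. Their main result, Theorem 1 of [5], is that the network converges whenever the Hessian is positive semidefinite.

The proof in [5] shows that a certain energy is nonincreasing and refers to [6] for the passage from this fact to convergence. That passage requires work because the energy has two defects:

- it can vanish on an unbounded set, so it does not control the state;
- its derivative can vanish while the state is moving, so it does not identify the equilibria.

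Can both defects be removed at the outset?

This letter shows that adding one square to the energy and reweighting its integral terms removes both. Convergence then follows in a few lines, for every positive semidefinite Hessian, all positive scaling factors and every initial state. Apart from elementary analysis, the proof uses only the Karush–Kuhn–Tucker (KKT) theorem.

## 2. Architecture of the model

### 2.1. Preliminaries

Let $y\in\{-1,1\}^N$ be the vector of labels, $e=(1,\dots,1)^T$ and $h>0$. Let $Q$ be a symmetric positive semidefinite matrix; in applications, $q_{ij}=y_iy_jK(z_i,z_j)$ for a kernel $K$ and samples $z_i$. The dual SVM problem is

$$
\min\ \tfrac12\alpha^TQ\alpha-e^T\alpha\qquad\text{s.t.}\quad y^T\alpha=0,\quad \alpha\in[0,h]^N. \tag{1}
$$

Its solution set $\mathcal S^*$ is nonempty, because the feasible set is compact and contains $0$.

A pair $(\alpha,\mu)\in\mathbb R^N\times\mathbb R$ is a *KKT point* if $\alpha$ is feasible and $g=Q\alpha-e+y\mu$ satisfies

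$$
g_i\le0\ \text{ if }\alpha_i>0,\qquad g_i\ge0\ \text{ if }\alpha_i<h. \tag{2}
$$

The KKT theorem for convex programs with affine constraints [7, Section 28] says that $\alpha\in\mathcal S^*$ if and only if $(\alpha,\mu)$ is a KKT point for some $\mu$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $P(s)=\min\{h,\max\{0,s\}\}$ acts on vectors coordinatewise. The scalar function $P$ is nondecreasing and 1-Lipschitz.

### 2.2. The network

Put $A=Q+yy^T$ and $D=\operatorname{diag}(d_1,\dots,d_N)$, where the $d_i>0$ are arbitrary. The network of [5] has state $\gamma=(x,\mu)$, output $\alpha=P(x)$ and dynamics

$$
\tau\dot x=D(\alpha-x)-A\alpha+e-y\mu,\qquad \tau\dot\mu=y^T\alpha, \tag{3}
$$

where $\tau>0$. The case $D=I$ is the model of [6] applied to (1). Replacing $A$ by $Q$ gives the model of [4].

We rescale time so that $\tau=1$ and write (3) as $\dot\gamma=F(\gamma)$. Since $F$ is globally Lipschitz, each initial state determines a unique solution on $[0,\infty)$.

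### 2.3. Existing analyses

Given an equilibrium $(x^*,\mu^*)$ with output $\alpha^*$, the energy used in [5] can be written as

$$
V=\sum_{i=1}^N\int_{x_i^*}^{x_i}\bigl(P(s)-\alpha_i^*\bigr)\,ds+\tfrac12(\mu-\mu^*)^2. \tag{4}
$$

Its properties are taken there from Lemma 4 of [6], and the remainder of the convergence argument from the proof of Theorem 2 of [6]. Our description of [6] follows the account in [5].

Related networks have been analyzed in stages. Zeng et al. [8] use an energy of the form (4) for strictly convex problems and bound the internal state by a second estimate. Hauswirth et al. [9] treat saturated gradient flows without a multiplier. They bound the state, apply an invariance principle, and then study the motion on the invariant set.

Our proof uses several known devices. The computation (9) below is that of $\dot V$ in [5]. A quadratic form plus integrals of the nonlinearity is a Lyapunov function of the classical Lur'e–Postnikov type [10], and related energies have been used for other projection networks [11]. Primal–dual cross terms were used by Qu and Li [12] for strongly convex problems and by Saoud [13] for the flow without saturation. Recentering a Lyapunov function at a cluster point is the standard argument associated with Opial [14]. The contribution here is the particular function (6), which makes that argument directly applicable to (3).

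## 3. Stability analysis

We first relate the equilibria to problem (1), as in Lemma 1 of [5].

**Lemma 1.** *The map $(x,\mu)\mapsto(P(x),\mu)$ sends the set of equilibria of (3) onto the set of KKT points of (1). In particular, an equilibrium exists.*

**Proof.** A state $(x,\mu)$ with output $\alpha=P(x)$ is an equilibrium exactly when $y^T\alpha=0$ and $x=\alpha-D^{-1}g$. For $\alpha\in[0,h]^N$, the cases $\alpha_i=0$, $0<\alpha_i<h$ and $\alpha_i=h$ show that (2) is equivalent to $P(\alpha-D^{-1}g)=\alpha$. Hence every equilibrium gives a KKT point, and every KKT point $(\alpha,\mu)$ comes from the equilibrium $(\alpha-D^{-1}g,\mu)$. A KKT point exists because $\mathcal S^*\neq\emptyset$. □

Let $\gamma^*=(x^*,\mu^*)$ be any equilibrium, let $\alpha^*=P(x^*)$, and write

$$
\xi=x-x^*,\qquad u=\alpha-\alpha^*,\qquad v=\mu-\mu^*.
$$

Subtracting the equilibrium equations from (3) gives

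$$
\dot x=-D(\xi-u)-Au-yv,\qquad \dot\mu=y^Tu. \tag{5}
$$

When $u=0$, we have $\dot x=-(D\xi+yv)$, and $V$ does not register this motion. We therefore include a weighted square of $D\xi+yv$ in the energy. Set

$$
c=\max\{\|A\|^{1/2},\ \|D^{-1}y\|\},\qquad k=\max\{2+3c^2,\ d_1,\dots,d_N\},
$$

and define the continuously differentiable function

$$
E(\gamma;\gamma^*)=\tfrac12\bigl\|D^{-1/2}(D\xi+yv)\bigr\|^2+\tfrac k2v^2+\sum_{i=1}^N(k-d_i)\int_{x_i^*}^{x_i}\bigl(P(s)-\alpha_i^*\bigr)\,ds. \tag{6}
$$

**Lemma 2.** *There are constants $m,M>0$ such that, for every equilibrium $\gamma^*$ and every state $\gamma$,*

$$
m\|\gamma-\gamma^*\|^2\le E(\gamma;\gamma^*)\le M\|\gamma-\gamma^*\|^2. \tag{7}
$$

*Moreover, along every solution of (3),*

$$
\dot E\le-\tfrac12\|F(\gamma)\|^2. \tag{8}
$$

**Proof.** Since $P$ is nondecreasing and 1-Lipschitz, $u_i$ lies between $0$ and $\xi_i$, and the $i$th integral in (6) lies in $[0,\xi_i^2/2]$. The first two terms of (6) form a positive definite quadratic form in $(\xi,v)$ whose coefficients do not depend on $\gamma^*$. As $k\ge d_i$, this proves (7).

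Put $\rho=(u^TAu)^{1/2}$. Then $\|Au\|\le c\rho$, and $|\dot\mu|\le\rho$ because $\rho^2=u^TQu+(y^Tu)^2$. From (5) and $u_i(\xi_i-u_i)\ge0$,

$$
u^T\dot x+v\dot\mu=-u^TD(\xi-u)-\rho^2\le-\rho^2. \tag{9}
$$

Let $r=\dot x+Au$. The first equation of (5) reads $D\xi+yv=Du-r$, so

$$
\begin{aligned}
\nabla_xE&=(Du-r)+(kI-D)u=ku-r,\\
\partial_\mu E&=y^TD^{-1}(Du-r)+kv=kv+\dot\mu-y^TD^{-1}r.
\end{aligned}
$$

Using (9), the Cauchy–Schwarz inequality and $2c\rho\|\dot x\|\le\frac12\|\dot x\|^2+2c^2\rho^2$, we obtain

$$
\begin{aligned}
\dot E&=k(u^T\dot x+v\dot\mu)-\|\dot x\|^2-(Au)^T\dot x+\dot\mu^2-\dot\mu\,y^TD^{-1}r\\
&\le-k\rho^2-\|\dot x\|^2+c\rho\|\dot x\|+\rho^2+c\rho\bigl(\|\dot x\|+c\rho\bigr)\\
&\le-\tfrac12\|\dot x\|^2-(k-1-3c^2)\rho^2\\
&\le-\tfrac12\|\dot x\|^2-\dot\mu^2 .
\end{aligned}
$$

This implies (8). □

**Theorem 1** (Yang, He and Hu [5]). *Let $Q$ be symmetric positive semidefinite and let $h,\tau,d_1,\dots,d_N>0$. From every initial state, the solution of (3) converges to an equilibrium $\bar\gamma=(\bar x,\bar\mu)$. The pair $(P(\bar x),\bar\mu)$ is a KKT point of (1), so $P(\bar x)\in\mathcal S^*$.*

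**Proof.** Apply Lemma 2 to an equilibrium supplied by Lemma 1. It shows that $\gamma(t)$ is bounded and that $\int_0^\infty\|F(\gamma(t))\|^2dt<\infty$. Hence there are times $t_n\to\infty$ for which $F(\gamma(t_n))\to0$ and $\gamma(t_n)$ converges to some point $\bar\gamma$. By continuity, $F(\bar\gamma)=0$.

Now apply Lemma 2 to $\bar\gamma$. The function $E(\gamma(t);\bar\gamma)$ is nonincreasing and tends to zero along $t_n$, so it tends to zero. By (7), $\gamma(t)\to\bar\gamma$. Lemma 1 and the KKT theorem give the last assertion. □

Lemma 2 also shows that every equilibrium is Lyapunov stable, since $\|\gamma(t)-\gamma^*\|\le\sqrt{M/m}\,\|\gamma(0)-\gamma^*\|$.

The speed of convergence was examined in [5] by comparing values of $\dot V$ and by simulation. Lemma 2 yields a rate when it is combined with an error bound, in the manner familiar from descent methods [15]. The bound we use, which plays no part in Theorem 1, is due to Robinson [16]. If the graph of a map $F:\mathbb R^n\to\mathbb R^n$ is a finite union of polyhedra and $\Gamma=F^{-1}(0)$ is nonempty, then there are $\kappa,\varepsilon>0$ such that

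$$
\operatorname{dist}(\gamma,\Gamma)\le\kappa\|F(\gamma)\|\qquad\text{whenever }\|F(\gamma)\|\le\varepsilon. \tag{10}
$$

This applies to (3), whose right-hand side is continuous and piecewise affine with finitely many polyhedral pieces.

**Corollary 1.** *Under the assumptions of Theorem 1, there is $\lambda>0$, depending only on $Q,y,h$ and $D$, such that every solution satisfies $\|\gamma(t)-\bar\gamma\|\le Ce^{-\lambda t/\tau}$ for $t\ge0$. The limit $\bar\gamma$ and the constant $C$ may depend on the initial state.*

**Proof.** Take $\tau=1$ and let $J(t)=\int_t^\infty\|F(\gamma(s))\|^2ds$. By Theorem 1, $\|F(\gamma(t))\|\le\varepsilon$ for all large $t$. For each such $t$, apply Lemma 2 on $[t,\infty)$ with an equilibrium $\gamma^*$ nearest to $\gamma(t)$. Together with (10), this gives

$$
J(t)\le2E(\gamma(t);\gamma^*)\le2M\kappa^2\|F(\gamma(t))\|^2=-2M\kappa^2\dot J(t).
$$

Thus $J(t)=O(e^{-2\lambda t})$ with $\lambda=1/(4M\kappa^2)$. The Cauchy–Schwarz inequality on unit intervals yields

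$$
\|\gamma(t)-\bar\gamma\|\le\int_t^\infty\|F(\gamma(s))\|\,ds\le\sum_{n=0}^\infty J(t+n)^{1/2}=O(e^{-\lambda t}).\qquad\square
$$

## 4. Illustrative examples

Both examples use $\tau=1$, the linear kernel, the scalar samples $z_1=1$, $z_2=-1$, and the labels $y=(1,-1)^T$. All four entries of $Q$ then equal $1$.

**Example 1.** Let $h=\frac14$. The solution of (1) is $\alpha^*=(\frac14,\frac14)^T$, and the equilibria form the segment

$$
x_1=\tfrac14+\frac{1/2-\mu}{d_1},\qquad x_2=\tfrac14+\frac{1/2+\mu}{d_2},\qquad|\mu|\le\tfrac12.
$$

Center both energies at the equilibrium with $\mu^*=0$. On the unbounded set $\{x_1\ge\frac14,\ x_2\ge\frac14,\ \mu=0\}$ we have $V=\dot V=0$, although this set contains only one equilibrium. These are the two defects described in the introduction. On the same set, $E=\frac12\xi^TD\xi$ and $\dot E=-\|D\xi\|^2$, and both vanish only at that equilibrium.

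**Example 2.** The term $yy^T$ in $A$ supplies the inequality $|\dot\mu|\le\rho$ in Lemma 2, and the theorem fails without it. Let $h=1$ and replace $A$ by $Q$ in (3). Since $Qy=0$ and $Qe=2e$, the functions

$$
x(t)=\tfrac12e+a\cos(\sqrt2\,t)\,y,\qquad \mu(t)=\sqrt2\,a\sin(\sqrt2\,t),\qquad 0<a\le\tfrac12,
$$

satisfy $P(x(t))=x(t)$ and solve the modified system for every $D$. This solution is periodic and does not converge.

## 5. Concluding remarks

For positive semidefinite Hessians and arbitrary positive scaling factors, the convergence theorem of [5] has been reduced to the two estimates of Lemma 2. The first controls the whole state, including saturated neurons, and the second forces some cluster point to be an equilibrium. The same estimates give Lyapunov stability and, with Robinson's error bound, exponential convergence. The exponent obtained is not explicit, and it does not determine which scaling factors make the network fastest.
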